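\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MM}{\textsc{Max-Min-$k$-Partition}}
\newcommand{\CND}{\textsc{CliqueNodeDeletion}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SP}{\Sigma_2^P}

\begin{document}

\title{A Complexity Trichotomy for Max-Min $k$-Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-min $k$-partitioning asks for $k$ coalitions that keep a large internal
weight after an adversary deletes up to $m$ nodes. Ismaili proved it
$\SP$-complete for $k=2$ with weights of both signs and for $k=3$ with
non-negative weights, using weights that grow with the instance. We prove
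$\SP$-completeness for every $k\ge2$ on unweighted planar graphs of maximum
degree three, with threshold one. We also classify the problem for every fixed
$k\ge2$ and every finite set $D$ of integer weights allowed on node pairs. It
is in P if $|D|=1$. Otherwise it is $\SP$-complete if $\max D>0$, and
NP-complete if $\max D\le0$. Finally, it has a polynomial-time approximation
scheme if $\min D>0$, while for $\min D\le0<\max D$ no approximation ratio is
achievable in polynomial time, even with an NP oracle, unless the polynomial
hierarchy collapses.
\end{abstract}

\section{Preliminaries}

We work in the model of Ismaili~\cite{ismaili}. An instance
$\langle N,w,k,m,\theta\rangle$ has the following components.
\begin{itemize}
\item A set $N$ of $n$ nodes, and an integer weight $w(i,j)$ on each unordered
pair of distinct nodes. A pair without a link has weight $0$.
\item The number of parts $k\ge2$.
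\item The attacker's budget $m\ge0$.
\item An integer threshold $\theta$.
\end{itemize}
For $D\subseteq\mathbb Z$, a \emph{$D$-instance} is one in which every pair,
linked or not, has its weight in $D$. Unweighted graphs are thus the
$\{0,1\}$-instances.

A $k$-partition $\pi=(S_1,\dots,S_k)$ divides all of $N$ into $k$ disjoint
parts. An \emph{attack} is a set $M\subseteq N$ with $|M|\le m$. Write $W(S)$
for the total weight of the pairs inside $S$, and put
\[
W(\pi_{-M})=\sum_{i=1}^k W(S_i\setminus M),\qquad
W_{-m}(\pi)=\min_{|M|\le m}W(\pi_{-M}),\qquad
\OPT=\max_\pi W_{-m}(\pi),
\]
with the convention that $W(\pi_{-M})=-\infty$ if some $S_i\setminus M$ is
empty. The \emph{value} $W_{-m}(\pi)$ is finite exactly when every part has at
least $m+1$ nodes. We then call $\pi$ \emph{admissible}. We assume
$n\ge k(m+1)$ throughout, so that admissible partitions exist.

For a graph $G$, we denote its independence, clique and vertex cover numbers
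by $\alpha(G)$, $\omega(G)$ and $\tau(G)$. Recall that $\alpha(G)+\tau(G)$ is
the number of vertices.

\begin{definition}
We study problem (1) below, and obtain its $\SP$-hardness from problem (2).
\begin{enumerate}
\item[(1)] \MM: given $\langle N,w,k,m,\theta\rangle$, is $\OPT\ge\theta$?
\item[(2)] \CND: given a graph $H=(V,E)$ and positive integers $r,t$, is there
a set $X\subseteq V$ with $|X|\le r$ and $\omega(H-X)<t$?
\end{enumerate}
\end{definition}

Problem (1) belongs to $\SP$, since it has the form $\exists\pi\,\forall M$.
Problem (2) is $\SP$-complete by Rutenburg~\cite[Theorem~6]{rutenburg}; a full
proof is given in~\cite[Appendix~A]{chaplick}. We write $\nu=|V|$ and assume
$t\ge2$ and $r+t\le\nu$, the other instances being trivial. A solution $X$ can
then be enlarged to exactly $r$ vertices.

\section{Complexity of \MM}

Ismaili~\cite{ismaili} showed that \MM\ is $\SP$-complete for $k=2$ with
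weights in $\{-n^2,1,2\}$, and for $k=3$ with weights in
$\{0,\Lambda,\Lambda+1\}$, where $\Lambda\ge n^2$. These theorems cover neither
two parts with non-negative weights nor any fixed set of weights. For every
fixed $k\ge2$, we show that $\SP$-completeness holds in two much narrower cases:
\begin{enumerate}
\item[(a)] on unweighted planar graphs of maximum degree three, with $\theta=1$
(Theorem~\ref{th:planar});
\item[(b)] for any two fixed integer weights $a<b$ with $b>0$, even with an
additive gap of $n^{2-\varepsilon}$ (Theorem~\ref{th:two}).
\end{enumerate}
Both earlier theorems follow, the first from the weights $\{1,2\}$ and the
second by scaling the weights $\{0,1\}$. We then classify all finite weight
sets (Theorem~\ref{th:tri}), and determine the approximability for those that
contain a positive weight (Theorem~\ref{th:apx}).

We begin with two situations in which threshold one is easier. They show how far
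(a) can be pushed. For non-negative weights, let $\Gamma$ be the graph of the
pairs of positive weight, and let $\Gamma_\pi$ be $\Gamma$ without the edges
between different parts of $\pi$. As in~\cite[Observation~1]{ismaili}, an attack
leaves weight zero exactly when it covers all remaining edges. Hence, for
admissible~$\pi$,
\begin{equation}\label{eq:vc}
W_{-m}(\pi)\ge1\iff\tau(\Gamma_\pi)\ge m+1 .
\end{equation}

\begin{observation}\label{obs:easy}
For non-negative weights and $\theta=1$, \MM\ is in NP when $\Gamma$ is
bipartite or has maximum degree at most two, and it is in coNP when
$n\ge(k+1)(m+1)$.
\end{observation}

\begin{proof}
In the first situation $\tau(\Gamma_\pi)$ can be computed in polynomial time,
so $\pi$ is a certificate.

In the second, we claim that the answer is yes if and only if
$\tau(\Gamma)\ge m+1$, which is a coNP condition. It is necessary by
\eqref{eq:vc}. If it holds, take a minimal subgraph with $\tau\ge m+1$. This
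subgraph has $\tau=m+1$ and no isolated vertex, and deleting any edge lowers
$\tau$. Erd\H{o}s and Gallai~\cite{erdos} proved that a graph with the last two
properties has at most $2\tau$ vertices. Let $S_1$ be its vertex set, so that
$m+1\le|S_1|\le2(m+1)$. At least $(k-1)(m+1)$ nodes remain to complete an
admissible partition, and \eqref{eq:vc} applies.
\end{proof}

The reduction for (a) has two steps. First, we encode \CND\ by a planar graph
whose deletable vertices lie on its boundary. Second, we surround this graph by
a long odd cycle. The defender cannot afford to cut the cycle, and the part that
contains it has room for only $r$ deletions.

\begin{lemma}\label{lem:planar}
From $(H,r,t)$ one can compute in polynomial time an integer $\beta$ and a graph
$G$ of maximum degree at most three, drawn without crossings in a disk, with
distinct degree-one vertices $u_v$ $(v\in V)$ on the boundary of the disk, such
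that for every $X\subseteq V$,
\[
\alpha(G-u_X)=\beta+\max\{0,\ \omega(H-X)-t+1\},
\qquad\text{where }u_X=\{u_v:v\in X\}.
\]
\end{lemma}

\begin{proof}
Let $G_0$ be the complement of $H$ together with $t-1$ new, pairwise
non-adjacent vertices, each adjacent to all of $V$. Then
$\alpha(G_0-X)=\max\{t-1,\omega(H-X)\}$. Obtain $G_1$ by attaching a new path
$v\,v'\,u_v$ to each $v\in V$. Deleting a degree-one vertex together with its
neighbor lowers $\alpha$ by exactly one. In $G_1-u_X$, apply this to $u_v,v'$
for $v\notin X$, and to $v',v$ for $v\in X$. This gives
\[
\alpha(G_1-u_X)=\nu+\max\{t-1,\omega(H-X)\}.
\]

Draw $G_0$ with straight edges and vertices in convex position, so that no three
edges share a crossing. (Suitable integer points on a parabola can be chosen
greedily.) Draw the attached paths outwards, without crossings, up to the
boundary of an enclosing disk. We now apply two standard local operations.

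First, replace each crossing by the crossover gadget of Garey, Johnson and
Stockmeyer~\cite[Theorem~2.7]{gjs}; see also~\cite[Section~3]{geffen}. This is a
fixed planar graph with four terminals on its outer face. Two disjoint crossing
edges are removed, and each of their four ends is joined to its own terminal.
In any graph, this eliminates the crossing and raises $\alpha$ by exactly $9$.

Second, replace each vertex $x$ of degree $d\ge4$ by a path on $2d-1$ vertices,
and attach the former edges of $x$, in cyclic order, to the $d$ odd positions of
the path. This preserves planarity and raises $\alpha$ by exactly $d-1$. Indeed,
an independent set containing $x$ can use the $d$ odd positions, and one
avoiding $x$ can add the $d-1$ even positions. Conversely, an independent set
has at most $d$ vertices on the path, and it has $d$ only if it uses all odd
positions.

Let $G$ be the result. No operation touches an edge $v'u_v$. Thus $G-u_X$ arises
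from $G_1-u_X$ by the same operations, and the total increase of $\alpha$ does
not depend on $X$. Let $\beta$ be this increase plus $\nu+t-1$.
\end{proof}

\begin{theorem}\label{th:planar}
For every fixed $k\ge2$, \MM\ is $\SP$-complete, even for $\theta=1$ and
$\{0,1\}$-instances whose links form a planar graph of maximum degree three
(isolated nodes are allowed). For any fixed $0<\varepsilon\le1$, one may also
require $n\ge(k+1-\varepsilon)(m+1)$.
\end{theorem}

\begin{proof}
Given $(H,r,t)$, take $G$ and $\beta$ from Lemma~\ref{lem:planar}. Let $g$ be the
number of vertices of $G$, so $0\le\beta\le g$. Rename $V$ as $\{1,\dots,\nu\}$
so that $u_1,\dots,u_\nu$ appear in this order around the disk. Put
$\ell=\lceil2(\nu+g)/\varepsilon\rceil$ and surround the disk by an odd cycle
$C=c_0c_1\cdots c_{2\ell}$. For each $i\in V$, add two nodes $x_i,y_i$ and the
five links
\[
x_iy_i,\qquad y_iu_i,\qquad x_ic_{4i-3},\qquad x_ic_{4i-2},\qquad u_ic_{4i-1}.
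\]
These links form a tree, which can be drawn in its own sector between the disk
and $C$. The resulting graph $\Gamma$ is therefore planar. It has maximum degree
three and $g+2\nu+2\ell+1$ nodes. Set
\[
\gamma=\ell+\nu+\beta,\qquad m=\ell+\nu+g-\beta,\qquad
n=2\ell+1+3r+(k-1)(m+1).
\]
The choice of $\ell$ gives $g+2\nu\le m+1\le2\ell+1$. In particular $\Gamma$ has
at most $n$ nodes, and we reach $n$ by adding isolated nodes, which we do not
count in $\Gamma$. Moreover,
$(k+1)(m+1)-n\le2(\nu+g)\le\varepsilon(m+1)$. Since $\Gamma$ has $\gamma+m+1$
nodes, \eqref{eq:vc} says that $\OPT\ge1$ if and only if some admissible $\pi$
has $\alpha(\Gamma_\pi)\le\gamma$.

\smallskip
(yes$\Rightarrow$yes) Let $|X|=r$ and $\omega(H-X)<t$. Let $S_1$ consist of $C$
and the triples $\{x_i,y_i,u_i\}$ with $i\in X$. Put the rest of $\Gamma$ in
$S_2$, and use the added isolated nodes to fill each of $S_2,\dots,S_k$ up to
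$m+1$ nodes. This partition is admissible.

Inside $S_2$, each $x_i$ with $i\notin X$ has the single neighbor $y_i$.
Deleting these pairs leaves $G-u_X$. Hence $S_2$ contributes
$\nu-r+\alpha(G-u_X)=\nu-r+\beta$ to $\alpha(\Gamma_\pi)$.

Now take an independent set inside $S_1$. If it has two nodes of a triple, they
are $x_i$ and $u_i$, so it avoids $c_{4i-3},c_{4i-2},c_{4i-1}$. We may then
exchange $x_i$ for $c_{4i-2}$. After these exchanges it has at most one node per
triple and at most $\ell$ nodes on $C$. Thus $S_1$ contributes at most $\ell+r$,
and $\alpha(\Gamma_\pi)\le\gamma$.

\smallskip
(yes$\Leftarrow$yes) Let $\pi$ be admissible with $\alpha(\Gamma_\pi)\le\gamma$.
By Lemma~\ref{lem:planar}, $G-u_V$ has an independent set of size $\beta$.
Together with $y_1,\dots,y_\nu$, it forms an independent set $B$ of $\Gamma$ that
has size $\gamma-\ell$ and no neighbor on $C$.

The cycle $C$ lies in a single part. Otherwise some edge of $C$ is missing from
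$\Gamma_\pi$, so $\ell+1$ nodes of $C$ are independent in $\Gamma_\pi$, and with
$B$ they give $\gamma+1$ independent nodes. Say $C\subseteq S_1$. Since the other
parts have at least $m+1$ nodes each, $S_1$ has at most $3r$ nodes outside $C$.

For each $i$, the nodes $x_i$ and $y_i$ lie in the same part. Otherwise, take
$B$, the node $x_i$, and $\ell$ independent nodes of the path
$C-\{c_{4i-3},c_{4i-2}\}$, which has $2\ell-1$ nodes. These are again $\gamma+1$
independent nodes of $\Gamma_\pi$.

Let $X=\{i:x_i,y_i,u_i\in S_1\}$, so $|X|\le r$. Start from a maximum independent
set of $G-u_X$, and add $c_2,c_4,\dots,c_{2\ell}$, which have no neighbor in $G$.
Then add one more node for each $i\in V$:
\begin{itemize}
\item If $x_i\notin S_1$, add $x_i$. Its links to $C$ are missing from
$\Gamma_\pi$.
\item If $x_i\in S_1$, add $y_i$, which is also in $S_1$. Either $u_i\notin S_1$
and the link $y_iu_i$ is missing from $\Gamma_\pi$, or $i\in X$ and $u_i$ was not
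chosen.
\end{itemize}
The resulting set is independent in $\Gamma_\pi$, so
$\alpha(G-u_X)+\ell+\nu\le\gamma$. Hence $\alpha(G-u_X)\le\beta$, and
Lemma~\ref{lem:planar} gives $\omega(H-X)<t$.
\end{proof}

By Observation~\ref{obs:easy}, one can neither lower the degree to two nor take
$\varepsilon=0$ in Theorem~\ref{th:planar}, unless $\mathrm{NP}=\mathrm{coNP}$.

Other pairs of weights need a different reduction. We cannot simply shift the
weights, because the number of surviving pairs inside the parts depends on both
players. Also, with negative weights the attacker may prefer to delete fewer than
$m$ nodes. The next construction handles all pairs $a<b$ with $b>0$. It takes
$k$, $(H,r,t)$ and two positive integers $q,\sigma$, and produces a graph $F$
whose edges will carry the lower weight.

First, obtain $\hat H$ from $H$ by replacing each vertex by an independent
\emph{class} of $(r+1)q$ vertices, and each edge by all edges between the two
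classes. Let $U$ be the vertex set of $\hat H$, let $e(Y)$ count its edges inside
$Y\subseteq U$, and put
\[
h=|U|=\nu(r+1)q,\qquad \hat r=r(r+1)q,\qquad \hat t=tq,\qquad
\kappa=\tbinom t2q^2 .
\]
Then $\hat r+\hat t\le h$, and the following hold.
\begin{enumerate}
\item[(Y)] If $(H,r,t)$ is a yes-instance, there is $\hat X\subseteq U$ with
$|\hat X|=\hat r$ such that $e(Y)\le\kappa-q^2/2$ for all
$Y\subseteq U\setminus\hat X$ with $|Y|\le\hat t$.
\item[(N)] If $(H,r,t)$ is a no-instance, then for every $\hat X\subseteq U$ with
$|\hat X|\le\hat r$, some $Y\subseteq U\setminus\hat X$ has $|Y|=\hat t$ and
$e(Y)=\kappa$.
\end{enumerate}
For (Y), let $\hat X$ be the union of the classes of a solution of size $r$. Then
$Y$ contains no $t$-clique, and Tur\'an's theorem gives
$e(Y)\le(1-\frac1{t-1})\frac{t^2q^2}2=\kappa-\frac{tq^2}{2(t-1)}$. For (N), a
class with fewer than $q$ vertices outside $\hat X$ has more than $rq$ vertices
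in $\hat X$. There are at most $r$ such classes. Among the other classes, some
$t$ correspond to a clique of $H$, and we take $q$ vertices outside $\hat X$ from
each of them.

Next, set
\[
s=40k^2\sigma h,\qquad m=ks,\qquad n=k(m+1),\qquad z=(k-1)s+1 ,
\]
so that $m+1=z+s$ and $n-m=kz$. The node set $N$ is the disjoint union of $U$ and
of $k$ \emph{anchors} $A_1,\dots,A_k$, of sizes
\[
|A_1|=m+1-(h-\hat r),\qquad |A_2|=m+1-\hat r,\qquad |A_i|=m+1\quad(i\ge3).
\]
Each anchor has at least $z$ nodes. Choose \emph{cores} $P_i\subseteq A_i$ with
$|P_1|=z-\hat t$ and $|P_i|=z$ for $i\ge2$, and let $P$ be their union. Divide
each core into \emph{cells} of between $4h+1$ and $8h+1$ nodes. Fix a set $Q$ of
$h$ nodes inside one cell of $P_1$. The edges of $F$ are:
\begin{itemize}
\item the \emph{cross edges}, which are all pairs with ends in two different
anchors;
\item the \emph{local edges}, which are all pairs inside a cell, all pairs
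between $U$ and $Q$, and the edges of $\hat H$.
\end{itemize}
Every node is on at most $9h$ local edges. The anchors are meant to force the
defender to move $\hat r$ nodes of $U$ out of the first part. The cells are meant
to make the attacker spare $P$, and thus spare only $\hat t$ nodes of $U$.

Let $e_P$ be the number of pairs inside cells, and define
\[
K=e_P+h\hat t+\kappa,\qquad \Pi=k\tbinom z2 .
\]
We have $2h|P|\le e_P\le4h|P|$ and $|P|=kz-\hat t$. With $\hat t\le h\le z/2$ and
$r+1\le\nu$, this gives
\begin{equation}\label{eq:bounds}
hkz+\kappa\le K\le5hkz,\qquad n\le41k^4\sigma h\le41k^4\sigma\nu^2q .
\end{equation}

\begin{lemma}\label{lem:gap}
Let $a<b$ be real numbers with $b(z-\frac12)\ge2h(b-a)$. Give weight $a$ to the
edges of $F$ and weight $b$ to all other pairs, and let $\Theta=b\Pi-(b-a)K$. If
$(H,r,t)$ is a yes-instance, then $\OPT\ge\Theta+(b-a)q^2/2$. Otherwise
$\OPT\le\Theta$.
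\end{lemma}

\begin{proof}
Suppose that an attack $M$ on an admissible partition $\pi$ leaves $z_i$ nodes in
$S_i$, and leaves $f$ edges of $F$ inside the parts. Then
\begin{equation}\label{eq:value}
W(\pi_{-M})=b\sum_{i=1}^k\binom{z_i}2-(b-a)f .
\end{equation}

(yes-instance) Take $\hat X$ from (Y), and let $S_1=A_1\cup(U\setminus\hat X)$,
$S_2=A_2\cup\hat X$, and $S_i=A_i$ for $i\ge3$. Every part has $m+1$ nodes and
contains no cross edge. Consider an attack $M$ of size $m-j$, where $j\ge0$, and
let $d=|M\cap P|$. We have $\sum_iz_i=kz+j$. The identity
$\binom x2=\binom z2+(z-\frac12)(x-z)+\frac12(x-z)^2$ gives
\[
\sum_i\binom{z_i}2\ge\Pi+(z-\tfrac12)j .
\]
Let $Y_1$ and $Y_2$ be the sets of surviving nodes of $U$ in $S_1$ and $S_2$.
Since $kz-\hat t-d$ core nodes survive, $|Y_1|+|Y_2|\le\hat t+d+j$. Choose
$Y_0\subseteq Y_1$ of size $\min\{\hat t,|Y_1|\}$, so that
$|Y_1\setminus Y_0|\le d+j$. We bound the three kinds of local edges that survive
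inside the parts.
\begin{itemize}
\item A deleted core node is in at least $4h$ pairs of its cell, and each pair has
two ends. So at most $e_P-2hd$ pairs inside cells survive.
\item Since $Q\subseteq S_1$, at most $h|Y_1|$ pairs between $U$ and $Q$ count.
\item At most $e(Y_0)+h(d+j)+h|Y_2|$ edges of $\hat H$ count.
\end{itemize}
Adding these bounds and using (Y), we obtain
\[
f\le e_P-2hd+h(\hat t+d+j)+h(d+j)+e(Y_0)\le K-q^2/2+2hj .
\]
The hypothesis implies $b>0$, so \eqref{eq:value} yields
\[
W(\pi_{-M})\ge\Theta+(b-a)\frac{q^2}2+j\bigl(b(z-\tfrac12)-2h(b-a)\bigr)
\ge\Theta+(b-a)\frac{q^2}2 .
\]

(no-instance) Let $\pi$ be admissible. Since $n=k(m+1)$, every part has exactly
$m+1$ nodes. It suffices to find sets $Z_i\subseteq S_i$ of size $z$ that contain
at least $K$ edges of $F$ in total. Deleting the other $n-kz=m$ nodes then leaves
weight at most $\Theta$, by \eqref{eq:value}. Put $\lambda=10kh$, and call the
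nodes of $N\setminus U$ \emph{anchor nodes}.

\emph{Case 1: some part $S_j$ has, for every $i$, at least $\lambda$ anchor nodes
outside $A_i$.} This part has at least $m+1-h\ge z$ anchor nodes. Choose $z$ of
them as $Z_j$. If more than $z-\lambda$ come from one anchor, exchange some of
them for nodes of other anchors in $S_j$, until exactly $z-\lambda$ do. Since
$\lambda\le z-\lambda$, every anchor now supplies at most $z-\lambda$ nodes. Each
node of $Z_j$ is then on at least $\lambda$ cross edges inside $Z_j$. So $Z_j$
alone contains at least $\lambda z/2=5hkz\ge K$ edges, and the other $Z_i$ can be
arbitrary.

\emph{Case 2: for every part, some anchor contains all but fewer than $\lambda$
of its anchor nodes.} This anchor has more than $m+1-h-\lambda\ge(m+1)/2$ nodes in
the part. Anchors have at most $m+1$ nodes, so different parts have different
anchors. Renumber the parts so that the anchor of $S_i$ is $A_i$. Call the anchor
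nodes in $S_i\setminus A_i$ the \emph{strays} of $S_i$, and let $\mu<k\lambda$ be
the total number of strays.

We have $|S_1\cap U|\ge m+1-|A_1|-\mu=h-\hat r-\mu$, that is,
$|U\setminus S_1|\le\hat r+\mu$. Apply (N) to a subset of $U\setminus S_1$ of size
$\min\{\hat r,|U\setminus S_1|\}$. This gives $Y\subseteq U$ with $|Y|=\hat t$,
$e(Y)=\kappa$ and $|Y\setminus S_1|\le\mu$. The target sets $T_1=P_1\cup Y$ and
$T_i=P_i$ $(i\ge2)$ have $z$ nodes each, and contain exactly $K$ local edges in
total. A node of $P_i\setminus S_i$ is a stray, so
$\sum_i|T_i\setminus S_i|\le2\mu$.

To form $Z_i$, take all strays of $S_i$, then as many nodes of $T_i\cap S_i$ as
fit, and then arbitrary nodes of $S_i$ up to size $z$. The strays displace at most
$\mu$ further target nodes, so $\sum_i|T_i\setminus Z_i|\le3\mu$. Hence at most
$27h\mu$ of the $K$ local edges are lost. On the other hand, each stray of $S_i$
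has a cross edge to every node of $Z_i\cap P_i$, and
\[
|Z_i\cap P_i|\ge z-h-3\mu\ge40k^2h-h-30k^2h\ge27h .
\]
Each of these edges has exactly one stray end. So we gain at least $27h\mu$
distinct cross edges, and the total is at least $K$.
\end{proof}

\begin{theorem}\label{th:two}
Fix $k\ge2$ and integers $a<b$ with $b>0$. Then \MM\ is $\SP$-complete on
$\{a,b\}$-instances, even with $n=k(m+1)$. Moreover, for every fixed
$0<\varepsilon\le1$, given such an instance and an integer $\Theta$, it is
$\SP$-hard to distinguish $\OPT\ge\Theta+n^{2-\varepsilon}$ from $\OPT\le\Theta$.
\end{theorem}

\begin{proof}
Take $\sigma=b-a$. Then $b(z-\frac12)\ge s\ge2h(b-a)$, so Lemma~\ref{lem:gap}
applies. Let $L=41k^4\sigma\nu^2$ and $q=(2L^2)^{\lceil1/\varepsilon\rceil}$. By
\eqref{eq:bounds}, $n\le Lq$ is polynomial in $\nu$, and
$n^{2-\varepsilon}\le L^2q^{2-\varepsilon}\le q^2/2$. This proves the gap. For the
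decision problem, set $\theta=\Theta+1$.
\end{proof}

The weight sets not covered by Theorem~\ref{th:two} are those with a single
element or with no positive element. In both cases a best attack is easy to find.

\begin{theorem}\label{th:tri}
Fix $k\ge2$ and a finite non-empty set $D\subseteq\mathbb Z$. On $D$-instances,
\MM\ is
\begin{enumerate}
\item[(1)] in P if $|D|=1$;
\item[(2)] NP-complete if $|D|\ge2$ and $\max D\le0$;
\item[(3)] $\SP$-complete if $|D|\ge2$ and $\max D>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Here $W(\pi_{-M})$ depends only on the $2k$ numbers $|S_i|$ and
$|S_i\cap M|$. We enumerate their at most $(n+1)^{2k}$ values.

(2) Deleting nodes from an admissible partition cannot lower its weight. So
$M=\emptyset$ is a best attack, and the problem is in NP. For hardness, consider
deciding whether a graph on $\nu\ge2$ vertices has a $k$-coloring with at most $j$
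monochromatic edges. This is NP-hard, as it contains unweighted \textsc{MaxCut}
for $k=2$ and $k$-colorability for $k\ge3$ (see~\cite{gjs}). Pick $a<b$ in $D$.
Add $(k-1)\nu$ isolated vertices, give weight $a$ to edges and $b$ to non-edges,
and let $m=\nu-1$. The admissible partitions are those with $\nu$ nodes per part,
and every coloring of the original graph extends to one. The value of such a
partition is $bk\binom\nu2$ minus $b-a$ times the number of monochromatic edges.
Take $\theta=bk\binom\nu2-(b-a)j$.

(3) Apply Theorem~\ref{th:two} with $a=\min D$ and $b=\max D$.
\end{proof}

The $\SP$-complete cases differ sharply with respect to approximation. The first
part of the next theorem also shows that the gap in Theorem~\ref{th:two} cannot be
raised to $\delta n^2$ for a constant $\delta>0$, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:apx}
Fix $k\ge2$ and a finite set $D\subseteq\mathbb Z$ with $\max D>0$. On
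$D$-instances, the following hold.
\begin{enumerate}
\item[(1)] For every fixed $\delta>0$, one can compute in polynomial time a number
within $\delta n^2$ of $\OPT$, and a partition of value at least
$\OPT-\delta n^2$. If $\min D>0$, there is a polynomial-time approximation scheme.
\item[(2)] If $\min D\le0$, then \MM\ is $\SP$-complete even for $\theta=1$. Unless
$\SP=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle finds
a partition of positive value whenever one exists. In particular, none achieves any
approximation ratio on the instances with $\OPT>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We use the weak regularity lemma of Frieze and Kannan~\cite{frieze}, in its
deterministic version~\cite{dellamonica}. For fixed $\eta>0$, it divides the
vertices of an $n$-vertex graph, in polynomial time, into a bounded number of sets
$V_i$. It also provides numbers $d_{ij}$ such that every vertex set $S$ contains
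$\sum_{i,j}d_{ij}|S\cap V_i||S\cap V_j|$ edges, up to an error of $\eta n^2$.

Apply it, with $\eta$ small enough, to the graph of each weight in $D$. Let
$N_1,\dots,N_R$ be the common refinement of the resulting partitions, where $R$ is
bounded by a constant. We obtain an efficiently computable function
$\widetilde W(S)$ of the numbers $|S\cap N_j|$ such that
$|W(S)-\widetilde W(S)|\le\delta n^2/(2k)$ for all $S$. Replacing $W$ by
$\widetilde W$ changes the value of each admissible partition by at most
$\delta n^2/2$. Under $\widetilde W$, only the numbers $|S_i\cap N_j|$ and
$|S_i\cap N_j\cap M|$ matter. Enumerating their at most $(n+1)^{2kR}$ values gives
the optimum and an optimal partition for $\widetilde W$, which satisfy the claim.

Suppose $\min D>0$. At least $n-m\ge n/2$ nodes survive any attack, so some part
keeps at least $n/(2k)$ nodes. Hence $\OPT\ge n^2/(16k^2)$ for $n\ge4k$, and the
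relative error is at most $16k^2\delta$. Smaller instances are solved by exhaustive
search.

\smallskip
(2) If $\min D=0$, multiply the weights in Theorem~\ref{th:planar} by $\max D$.
Otherwise, let $a=\min D<0$ and $b=\max D>0$. We first lower $b$ to a rational
weight $b'$ that centers the gap of Lemma~\ref{lem:gap} at zero. We then simulate
$b'$ by a pseudorandom mixture of $a$ and $b$.

Build $F$ with $\sigma=b-a$ and $q=\nu^{12}$, and put $\rho=(K-q^2/4)/\Pi$. By
\eqref{eq:bounds} and $\kappa\ge q^2$,
\[
\frac{2h}{z-1}\le\rho\le\frac{10h}{z-1}<\frac1{b-a}.
\]
Let $b'=\rho|a|/(1-\rho)>0$, so that $b'=\rho(b'-a)$. The upper bound on $\rho$
gives $\rho(b-a)<1\le b$, hence $b'<b$. The lower bound gives
$b'(z-\frac12)\ge2h(b'-a)$. Thus Lemma~\ref{lem:gap} applies to the weights $a$ and
$b'$, with
\[
\Theta=(b'-a)(\rho\Pi-K)=-(b'-a)q^2/4 .
\]
Write $W'$ and $\OPT'$ for this weighting. Since $b'-a\ge1$, we have
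$\OPT'\ge q^2/4$ for a yes-instance and $\OPT'\le-q^2/4$ for a no-instance.

Let $\varphi=(b'-a)/(b-a)\in(0,1)$. Pick a prime $p$ with $n\le p\le2n$, identify
the nodes with distinct residues modulo $p$, and let
$I=\{0,\dots,\lfloor\varphi p\rfloor-1\}$. Define an $\{a,b\}$-instance as follows.
A pair $\{x,y\}$ has weight $b$ if it is not an edge of $F$ and $xy\bmod p\in I$.
Otherwise it has weight $a$. We claim that for all $A,B\subseteq N$,
\begin{equation}\label{eq:disc}
\bigl|\{(x,y)\in A\times B:xy\bmod p\in I\}\bigr|
=\varphi|A||B|+O(n^{3/2}\log n).
\end{equation}
To see this, let $\zeta=\exp(2\pi\sqrt{-1}/p)$ and expand the indicator function of
$I$ as $u\mapsto\sum_{j=0}^{p-1}\xi_j\zeta^{ju}$. The coefficient $\xi_0=|I|/p$ is
within $1/p$ of $\varphi$. For $j\ne0$, summing a geometric series gives
$|\xi_j|\le1/(2\min\{j,p-j\})$, so $\sum_{j\ne0}|\xi_j|=O(\log p)$. For $j\ne0$, the
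matrix $(\zeta^{jxy})_{x,y}$ is $\sqrt p$ times a unitary matrix, so its sum over
$A\times B$ has modulus at most $\sqrt{p|A||B|}$. This proves \eqref{eq:disc}.

Divide $N$ into blocks: the $\nu$ classes of $\hat H$, the sets $A_i\setminus P_i$,
and the cells, with $Q$ split off from its cell. By \eqref{eq:bounds} there are at
most $n/(4h)=O(1)$ cells, hence $O(\nu)$ blocks. Whether a pair is an edge of $F$
depends only on the blocks of its ends. Given $S\subseteq N$, apply \eqref{eq:disc}
to the intersections of $S$ with any two blocks, possibly equal, that $F$ does not
join. The terms with $x=y$ contribute $O(n)$ in total. Since $b'=a+\varphi(b-a)$
and $n=O(\nu^{14})$, we obtain, uniformly in $S$,
\[
|W(S)-W'(S)|=O(\nu^2n^{3/2}\log n)=O(\nu^{23}\log\nu).
\]
As $k$ is fixed and $q^2=\nu^{24}$, it follows that $|\OPT-\OPT'|\le q^2/8$ once
$\nu$ exceeds a constant. We can ensure this by adding isolated vertices to $H$
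beforehand. Then $\OPT\ge1$ for a yes-instance and $\OPT\le-1$ for a no-instance,
which proves the hardness.

Finally, suppose that an algorithm as in the statement exists. Run it within its
time bound, and test with one NP query whether its output is a partition of value
at least $1$. This decides whether $\OPT\ge1$ in $\mathrm P^{\mathrm{NP}}$.
\end{proof}

\section{Related Work}

The closest work is that of Ismaili~\cite{ismaili}. Its two hardness results also
appear in Ismaili, Hazon, Watanabe, Yokoo and Kraus~\cite{ihwyk}, together with an
iterated best-response algorithm. Three ideas used here come from~\cite{ismaili}:
reading an attack as a vertex cover, confining the defender to partitions of a
prescribed shape, and using the convexity of $\binom x2$ to balance the attack. For
$m=0$, non-negative weights and fixed $k$, the problem is minimum $k$-cut, which is
polynomial~\cite{goldschmidt}. Agent failures have also been studied for stability
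in hedonic games~\cite{igarashi}.

\CND\ has been used to prove $\SP$-hardness for defensive
domination~\cite{chaplick} and for a controller placement game with node
deletions~\cite{gutowski}. Gr\"une and Wulf~\cite{gruene} give a general framework
for the $\SP$-hardness of interdiction and robust optimization problems.

Several of our tools are classical. The crossover gadget is from~\cite{gjs}.
Splitting a vertex into a path is a standard degree reduction, and odd cycles are
the basic examples of graphs in which deleting any edge raises $\alpha$. Estimate
\eqref{eq:disc} is the usual consequence of Vinogradov's bound on bilinear
exponential sums. Ailon and Alon~\cite{ailon} used blow-ups with pseudorandom
padding to prove the NP-hardness of dense problems. Theorem~\ref{th:apx}(1) is a
direct application of the method of Frieze and Kannan~\cite{frieze}.

\end{document}
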